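# Nearly Sharp Limits on the Speed of Local Asynchronous Multisplitting Methods for M-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast an asynchronous multisplitting method can be guaranteed to solve linear complementarity problems with a given M-matrix $M$, when delays may be unbounded and out of order. The methods are required to be local: near a nondegenerate solution, the linearized step of each processor depends on the status of at most $r$ constraints. Auxiliary variables, varying parameters, and fixed preconditioners or coarse spaces are unrestricted. Let $\mathcal R(M)$ be the spectral radius of $M^{-1}$ scaled to unit diagonal. If $\alpha$ processors achieve the error factor $K\lambda^t$ after $t$ epochs, in a maximum norm whose weight $v$ satisfies $Mv\ge0$, then $1-\lambda\le 6r\ln(14\alpha K\mathcal R)/\mathcal R$. For every irreducible M-matrix, a method with $r=1$ and exponential storage attains this bound up to the logarithm. For the discrete Laplacian with cubical subdomains and polynomially bounded $\alpha K$, no local method improves on one-level overlapping multisplitting by more than a logarithm in two dimensions, or a constant in higher dimensions.

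*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, Lower bound, Range of a random walk.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
Throughout, $M=(m_{kj})$ is a nonsingular M-matrix, so there is a unique solution $z^*(q)$. We write
$$D=\operatorname{diag}(M),\qquad P=I-D^{-1}M,\qquad \kappa=1/(1-\rho(P)).$$

Bai and Huang [2] proved that a class of multisplitting relaxation methods converges under unbounded delays, for M-matrices and more generally for $H_+$-matrices. Their estimate needs on the order of $\kappa$ epochs to gain a digit, an epoch being a period in which all information is refreshed. It also confines the relaxation parameters below $2/(1+\rho(P))$, which is barely above 1 on a fine grid. Their experiments ran more than ten times faster with parameters well outside this range. This raises the question whether overrelaxation, momentum, a coarse space or some other design can keep the guarantee under arbitrary delays and still be fast.

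Earlier work treats particular methods or other models.

- Chazan and Miranker [6] characterized asynchronous convergence of a given linear iteration.
- Chow, Frommer and Szyld [7] analysed the second order Richardson method. The parameters for which they prove asynchronous convergence exclude the optimal synchronous ones.
- Pond, Zhao and Hale [13] proved totally asynchronous convergence of momentum methods under diagonal dominance.
- Hannah, Feng and Yin [9] obtained acceleration with random coordinates and bounded delays.
- The two-level method of Glusa et al. [8] scales well in experiments, but each coarse solve waits for data from every subdomain.
- The lower bounds in [1, 17] concern gradient methods with prescribed delays.

We know of no earlier result that determines the best asynchronous rate over a general class of methods for a given matrix. We obtain one for *$r$-local* methods, in which the linearized step of each processor depends on the status of at most $r$ constraints. The governing quantity is
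$$\mathcal R=\mathcal R(M)=\rho\big(M^{-1}\operatorname{diag}(M^{-1})^{-1}\big).$$
While $\kappa$ measures the lifetime of the random walk associated with $P$, the number $\mathcal R$ measures how many distinct indices it visits. With errors measured as in Section 2, the results are as follows.

1. An $r$-local method with $\alpha$ processors and error bound $K\lambda^t$ has $1-\lambda\le6r\ln(14\alpha K\mathcal R)/\mathcal R$ (Theorem 1).
2. If an $r$-local method gains a digit in $T$ epochs and never amplifies the error by more than $K$, then $rT\ln(2\alpha KT)\ge c\mathcal R$ (Theorem 2).
3. For irreducible $M$, a 1-local method has $\alpha=n$, $K=4$ and $1-\lambda=1/(4\mathcal R)$ (Theorem 3). It needs exponential storage and serves to show that $\mathcal R$ is the right quantity.
4. For the Laplacian in dimension $d\ge2$, cut into $\nu^d$ cubes, one-level overlapping multisplitting needs $O(\nu^2)$ epochs per digit. Among methods local to boundedly many cubes, with $\alpha K$ polynomial in $\nu$, this rate is optimal up to $O(\ln\nu)$ for $d=2$ and up to a constant for $d\ge3$ (Theorem 4). In particular, adding a fixed coarse space cannot make such a method scalable.

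The lower bounds concern the worst case over the schedules admitted in [2]. They make no claim about bounded or random delays.

The proof has two steps. Delays can separate the positive from the negative contributions to an iterate, so a fast method must expand the solution in an absolutely convergent series of short products. A short product is unlikely to meet a sparse random set of active constraints, although such a set changes the solution substantially. The first step develops the sign alignment idea of [6]. The second uses the classical relation between random traps and the range of a walk [14], and is modelled on degree and weight bounds for polynomials approximating the OR function [5, 10, 12, 15].

## 2. Establishment of the Class of Methods

A *schedule* consists of nonempty sets $J(p)\subseteq\{1,\dots,\alpha\}$ and integers $s_i(p)$, for $p=0,1,\dots$. As in [2], each $i$ lies in infinitely many $J(p)$, $0\le s_i(p)\le p$, and $s_i(p)\to\infty$.

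**Method 2.1** (General asynchronous multisplitting method). *Choose a dimension $N$, a matrix $Z\in\mathbb R^{n\times N}$, nonnegative diagonal matrices $E_i\in\mathbb R^{N\times N}$ with $\sum_{i=1}^\alpha E_i=I$, and maps $F_{i,p}:\mathbb R^N\times\mathbb R^n\to\mathbb R^N$. Starting from $y^0$, compute*
$$y^{p+1}=\sum_{i\in J(p)}E_iF_{i,p}(y^{s_i(p)},q)+\sum_{i\notin J(p)}E_iy^p,\qquad z^p=Zy^p .$$

All these choices may depend on $M$ in any way.

The *epochs* are defined in the usual manner (cf. [4]). Put $m_0=0$. Let $m_t'\ge m_t$ be the least integer such that $s_i(p)\ge m_t$ for all $i$ and all $p\ge m_t'$. Let $m_{t+1}$ be the least integer such that the sets $J(p)$, $m_t'\le p<m_{t+1}$, cover all processors. These $m_t$ are no smaller than those of [2], so our lower bounds also hold with the definition used there.

Partition $\{1,\dots,n\}$ into *cells*. Unless stated otherwise, the cells are single indices.

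**Definition 1.** Let $r\ge1$. Method 2.1 is *$r$-local* if there are sets $J_1,\dots,J_\alpha$, each a union of at most $r$ cells, with the following property. For every union of cells $S$ there are $q_S$ and $y_S$ such that:

- (H1) $z_S=z^*(q_S)$ is positive outside $S$, and $Mz_S+q_S$ is positive on $S$;
- (H2) $Zy_S=z_S$, and $E_iF_{i,p}(y_S,q_S)=E_iy_S$ for all $i,p$;
- (H3) $E_iF_{i,p}$ is differentiable at $(y_S,q_S)$, and its derivative there depends on $S$ only through $S\cap J_i$.

Locality does not restrict what a processor reads or which linear operations it performs. A projection or a complementarity subproblem on $J_i$ is affine near a strictly complementary solution, with linear part determined by $S\cap J_i$. Hence the block methods of [2] are local for all relaxation parameters, with $r=\max|J_i|$. Inner sweeps and momentum preserve locality. A processor that applies a fixed linear operator, such as a coarse correction or even $M^{-1}$, has $J_i=\emptyset$.

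On the other hand, a processor that rebuilds a coarse matrix from the whole active set has $J_i=\{1,\dots,n\}$. Methods that resynchronize through time stamps or handshakes, or take step lengths from inner products, are in general not covered.

For $v>0$ let $\|x\|_v=\max_k|x_k|/v_k$.

**Definition 2.** A sequence $(\Gamma_t)$ with $\Gamma_0\ge1$ is an *error bound in $\|\cdot\|_v$* if, for every $S$, every schedule and all $p\ge m_t$, the iterates started from $y^0=y_S$ satisfy
$$\|z^p-z^*(q)\|_v\le\Gamma_t\max\big\{\|z^0-z^*(q)\|_v,\ \|M^{-1}(q-q_S)\|_v\big\}\tag{1}$$
for all $q$ sufficiently close to $q_S$.

Only warm starts are tested, and no norm is imposed on the auxiliary variables. Estimate (8) of [2] gives a bound of this kind. When we write $\Gamma_t=K\lambda^t$, we assume $K\ge1$ and $0\le\lambda<1$.

## 3. Preliminaries

Let $u>0$ satisfy $Mu\ge0$. The *$u$-walk* moves from $k$ to $j$ with probability $P_{kj}u_j/u_k$, and dies with the remaining probability $(Mu)_k/(m_{kk}u_k)$. It dies almost surely because $\rho(P)<1$. Let $V$ be the number of distinct cells it visits, including the first. We write $\mathbb P_k$ and $\mathbb E_k$ for a start at $k$, and put $R_u=\max_k\mathbb E_kV$.

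**Lemma 1.** *(a) Let $u^S_k=u_k\,\mathbb P_k(\text{the walk never visits }S)$. Under (H1), for small $\varepsilon\ge0$,*
$$z^*(q_S-\varepsilon Mu)=z_S+\varepsilon u^S .$$

*If the cells are single indices, then moreover:*

*(b) $R_u\ge\mathcal R\ge1$. If $M$ is irreducible, then $R_u=\mathcal R$ for some $u>0$ with $Mu>0$.*

*(c) $\mathbb E_k\binom V2\le R_u\,\mathbb E_kV$, and $\mathbb P_k(V>t)\le2^{1-t/(2R_u)}$.*

*(d) $\kappa/\max_k m_{kk}(M^{-1})_{kk}\le\mathcal R\le\kappa$.*

*Proof.* (a) The vector $u^S$ vanishes on $S$. Conditioning on the first step gives $(Mu^S)_k=(Mu)_k$ for $k\notin S$. The strict inequalities in (H1) persist for small $\varepsilon$.

(b) The expected number of visits to $j$ from $k$ is $(M^{-1})_{kj}m_{jj}u_j/u_k$. Dividing by its value at $k=j$ gives the probability of visiting $j$. Hence
$$\mathbb E_kV=(Gu)_k/u_k,\qquad G=M^{-1}\operatorname{diag}(M^{-1})^{-1}.$$
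Since $G\ge0$ has unit diagonal, $R_u\ge\rho(G)\ge1$. If $M$ is irreducible, the Perron vector $u$ of $G$ gives equality, and $Mu=\operatorname{diag}(M^{-1})^{-1}u/\mathcal R>0$.

(c) After the first visit to any index, the expected number of further new indices is at most $R_u$. Summing over the indices gives the first inequality. For $s=\lfloor2R_u\rfloor$, Markov's inequality gives $\mathbb P_j(V>s)\le1/2$ for all $j$. Restarting at the $(t+1)$-st distinct index gives $\mathbb P_k(V>t+s)\le\frac12\mathbb P_k(V>t)$, which yields the second.

(d) We have $\rho(M^{-1}D)=\kappa$, and $G$ is obtained by dividing column $k$ of $M^{-1}D$ by $m_{kk}(M^{-1})_{kk}\ge1$. ∎

For the next two lemmas, fix an $r$-local method with error bound $(\Gamma_t)$ in $\|\cdot\|_v$; the cells are arbitrary. Fix vectors $u,\psi$ with
$$0<u\le v,\qquad Mu\ge0,\qquad\psi\ge0,\qquad\psi^Tv\le1,\tag{2}$$
and put $g(S)=\psi^Tu^S\in[0,1]$. For a word $\sigma=i_1\cdots i_s$ over $\{1,\dots,\alpha\}$, put $|\sigma|=s$ and $J_\sigma=J_{i_1}\cup\dots\cup J_{i_s}$.

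**Lemma 2.** *For each $T\ge1$ there are real functions $a_\sigma(S)$, $|\sigma|<T$, such that:*

*(a) $a_\sigma=\sum_{j=1}^\alpha a_{\sigma,j}$, where $a_{\sigma,j}(S)$ depends only on $S\cap(J_\sigma\cup J_j)$;*

*(b) $\sum_{|\sigma|=s}|a_\sigma(S)|\le2\Gamma_s$ for all $S$ and all $s<T$;*

*(c) $|g(S)-\sum_\sigma a_\sigma(S)|\le\Gamma_T$ for all $S$.*

*Proof.* We use only schedules with $J(p)=\{1,\dots,\alpha\}$ for all $p$. Run the method from $y_S$ with $q=q_S-\varepsilon Mu$. At $\varepsilon=0$ all iterates equal $y_S$, by (H2). So their derivatives $\eta^p$ with respect to $\varepsilon$ at $0$ satisfy
$$\eta^0=0,\qquad\eta^{p+1}=b_p+\sum_iH_{i,p}\,\eta^{s_i(p)},\tag{3}$$
where $H_{i,p}=\partial_y(E_iF_{i,p})$ and $b_p=-\sum_j\partial_q(E_jF_{j,p})Mu$. By Lemma 1(a), both norms on the right of (1) are at most $\varepsilon$. Dividing (1) by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
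$$|\psi^TZ\eta^p-g(S)|\le\Gamma_t\qquad(p\ge m_t).\tag{4}$$

Number the words of length less than $T$ by $p(\sigma)=0,1,2,\dots$, longer words first, so that the empty word $\emptyset$ comes last. For $\sigma=i_1\cdots i_s$ define
$$a_\sigma=\psi^TZ\,H_{i_1,p(\emptyset)}H_{i_2,p(i_1)}\cdots H_{i_s,p(i_1\cdots i_{s-1})}\,b_{p(\sigma)} .$$
Splitting $b_{p(\sigma)}$ into its $\alpha$ terms and using (H3) proves (a).

Let $\mathcal T$ be a set of these words that contains $\emptyset$ and is closed under taking prefixes. Define a schedule by
$$s_i(p(\sigma))=\begin{cases}p(\sigma i)+1,&\sigma i\in\mathcal T,\\0,&\text{otherwise,}\end{cases}\qquad s_i(p)=p\quad\text{for }p>p(\emptyset).$$
It is admissible because $p(\sigma i)<p(\sigma)$. Expanding (3) gives
$$\psi^TZ\eta^{p(\emptyset)+1}=\sum_{\sigma\in\mathcal T}a_\sigma .\tag{5}$$

Suppose that $\mathcal T$ contains all words of length less than $s$, where $1\le s\le T$. We claim that $m_s\le p(\emptyset)+1$. Let $f_l$ be the first number given to a word of length $l$. Then $m_1=1\le f_{s-1}+1$. Assume $m_j\le f_{s-j}+1$ for some $1\le j<s$. Then $f_{s-j-1}\ge m_j$, and every step $p\ge f_{s-j-1}$ reads only iterates with index at least $f_{s-j}+1\ge m_j$. Hence $m_j'\le f_{s-j-1}$ and $m_{j+1}\le f_{s-j-1}+1$. The claim follows by induction, since $f_0=p(\emptyset)$.

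Taking all words for $\mathcal T$ in (4) and (5) now proves (c).

For $1\le s<T$, let $\mathcal T_\pm$ consist of all words of length less than $s$, together with the words of length $s$ for which $\pm a_\sigma(S)>0$. Both sums (5) lie within $\Gamma_s$ of $g(S)$, and their difference is $\sum_{|\sigma|=s}|a_\sigma(S)|$. Finally, $\mathcal T=\{\emptyset\}$ gives $|a_\emptyset|\le1+\Gamma_0\le2\Gamma_0$. This proves (b). ∎

For a function $h(S)$ and a complex number $\zeta$, define
$$\operatorname{Av}_\zeta h=\sum_S\zeta^{\#S}(1-\zeta)^{\#S^c}h(S),$$
where $\#$ counts cells. For $0\le\zeta\le1$ this is the expectation when each cell is put in $S$ independently with probability $\zeta$. Averaging for each trajectory of the walk gives the polynomial identity
$$\operatorname{Av}_\zeta g=\sum_k\psi_ku_k\,\mathbb E_k(1-\zeta)^V .\tag{6}$$

**Lemma 3.** *The polynomial $f_T(\zeta)=\operatorname{Av}_\zeta\sum_\sigma a_\sigma$ has degree at most $rT$. If $0<\xi\le1/5$ and $|\zeta|\le\xi$, then*
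$$|f_T(\zeta)|\le2\alpha\sum_{s=0}^{T-1}e^{\frac52\xi r(s+2)}\,\Gamma_s .$$

*Proof.* Each $a_{\sigma,j}$ depends on at most $rT$ cells, which gives the degree.

For a cell $c$ let $\omega_c=(\zeta-\xi)/\xi$ if $c\subseteq S$, and $\omega_c=(\xi-\zeta)/(1-\xi)$ otherwise. Then
$$\operatorname{Av}_\zeta h=\operatorname{Av}_\xi\Big[h\prod_c(1+\omega_c)\Big].$$
Under $\operatorname{Av}_\xi$ the $\omega_c$ are independent with mean zero. They satisfy
$$\operatorname{Av}_\xi|\omega_c|\le4\xi,\qquad|1+\omega_c|\le\theta:=\frac{1+\xi}{1-\xi}\le e^{5\xi/2}.$$

Take $h=a_\sigma$, and expand the product over the cells outside $J_\sigma$ as $\sum_{\mathcal A}\prod_{c\in\mathcal A}\omega_c$. Suppose no $J_j$ contains all the cells of $\mathcal A$. Then for each $j$ some cell of $\mathcal A$ lies outside $J_\sigma\cup J_j$, so the term has mean zero by Lemma 2(a). Bounding the other terms gives
$$|\operatorname{Av}_\zeta a_\sigma|\le\theta^{r|\sigma|}\operatorname{Av}_\xi\big[|a_\sigma|\,\Omega\big],\qquad\Omega=\sum_{j=1}^\alpha\prod_{c\subseteq J_j}(1+|\omega_c|).$$
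The weight $\Omega$ does not depend on $\sigma$, and $\operatorname{Av}_\xi\Omega\le\alpha(1+4\xi)^r\le\alpha\theta^{2r}$. Sum over $\sigma$ and apply Lemma 2(b) inside the average. ∎

## 4. Limits on the Convergence Rate

**Theorem 1.** *Let $M$ be a nonsingular M-matrix, and let $v>0$ satisfy $Mv\ge0$. If an $r$-local method with $\alpha$ processors has the error bound $K\lambda^t$ in $\|\cdot\|_v$, then*
$$1-\lambda\le\frac{6r\ln(14\alpha K\mathcal R)}{\mathcal R}.$$

*Proof.* We first allow arbitrary cells and any $u,v,\psi$ satisfying (2). Put $\delta=1-\lambda$ and $\xi=\delta/(5r)$. Since $\lambda\le e^{-\delta}$ and $0<\delta\le1$, Lemma 3 at the negative value $\zeta=-\xi$ gives
$$|f_T(-\xi)|\le\frac{2\alpha Ke^{\delta}}{1-e^{-\delta/2}}\le\frac{14\alpha K}\delta .$$
There are finitely many sets $S$, so Lemma 2(c) shows that $f_T(-\xi)\to\operatorname{Av}_{-\xi}g$ as $T\to\infty$. By (6) and $\ln(1+\xi)\ge\delta/(6r)$,
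$$\sum_k\psi_ku_k\,\mathbb E_k\exp\Big(\frac{\delta V}{6r}\Big)\le\frac{14\alpha K}\delta .\tag{7}$$

Now take $u=v$, choose $k$ with $\mathbb E_kV=R_v\ge\mathcal R$, and let $\psi$ be the $k$-th unit vector divided by $v_k$. Jensen's inequality gives $\delta\mathcal R\le6r\ln(14\alpha K/\delta)$. This proves the assertion if $\delta\ge1/\mathcal R$, and otherwise the assertion is trivial. ∎

By Lemma 1(d), a local method can therefore improve on the rate of the projected Jacobi method by at most the factor $r\max_km_{kk}(M^{-1})_{kk}$, apart from the logarithm.

The next theorem does not assume linear convergence, or convergence at all.

**Theorem 2.** *Let $M$ and $v$ be as in Theorem 1. Suppose an $r$-local method with $\alpha$ processors has an error bound in $\|\cdot\|_v$ with $\Gamma_t\le K$ for all $t$ and $\Gamma_T\le1/10$. Then, with an absolute constant $c>0$,*
$$rT\ln(2\alpha KT)\ge c\,\mathcal R .$$

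*Proof.* Choose $u,k,\psi$ as at the end of the preceding proof, and put $f(\zeta)=\mathbb E_k(1-\zeta)^V$. By (6) and Lemma 2(c), $|f_T-f|\le0.1$ on $[0,1]$. We have $f(0)=1$. At $\zeta_0=1/(2R_v)$, Lemma 1(c) gives
$$f(\zeta_0)\le1-\zeta_0\,\mathbb E_kV+\zeta_0^2\,\mathbb E_k\tbinom V2\le\tfrac34 .$$

Let $\ell=\lceil\ln(2\alpha KT)\rceil$. We construct a polynomial $\tilde f$ of degree at most $n_0$ and a number $0<a\le1$ such that
$$|\tilde f-f|\le0.11\ \text{ on }[0,a],\qquad n_0^2/a\le432\,\ell rT .$$

If $rT\le5\ell$, take $\tilde f=f_T$, $n_0=rT$ and $a=1$.

Otherwise put $\xi=\ell/(rT)<1/5$. Lemma 3 gives $|f_T|\le2\alpha KTe^{5\xi rT}\le e^{6\ell}$ for $|\zeta|\le\xi$. Let $\tilde f$ be the Taylor polynomial of $f_T$ at $0$ of degree $n_0=12\ell$, and let $a=\xi/3$. By Cauchy's estimates, $|\tilde f-f_T|\le e^{6\ell}3^{-12\ell}<0.01$ on $[0,a]$.

If $\zeta_0>a$, we are in the second case, and $R_v<3rT/(2\ell)$. If $\zeta_0\le a$, we use A. A. Markov's inequality $\max|\tilde f'|\le(2n_0^2/a)\max|\tilde f|$ on $[0,a]$. It gives
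$$0.03\le\tilde f(0)-\tilde f(\zeta_0)\le960\,\ell rT\,\zeta_0 .$$
In both cases $\mathcal R\le R_v\le16000\,\ell rT$, and $\ell\le3\ln(2\alpha KT)$. ∎

**Remark 1.** The proofs use only (3), (4) and the local dependence of the coefficients in (3). They therefore also apply to linear systems. For each $S$, replace the equations of $Mz=Mv$ with index in $S$ by $z_k=0$; the solution is $v^S$. Consider a linear asynchronous solver for this family, started from zero, in which processor $i$ knows $M$ but only the part $S\cap J_i$ of $S$. If $\|z^p-v^S\|_v\le\Gamma_t$ for all $S$, all schedules and $p\ge m_t$, then the conclusions of Theorems 1 and 2 hold. This includes Richardson iterations of any order with any preassigned parameters.

## 5. A Method Attaining the Bound

For $B\subseteq\{1,\dots,n\}$ put $W^B=-M_{BB}^{-1}M_{BB^c}\ge0$. If $v>0$ and $Mv\ge0$, then $W^B_{kj}v_j/v_k$ is the probability that the $v$-walk from $k$ leaves $B$ alive and first does so at $j$. In particular $W^Bv_{B^c}\le v_B$.

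**Method 5.1.** *Processor $k\in\{1,\dots,n\}$ owns one variable $y_{k,A}$ for each index set $A$ not containing $k$. From the iterate that it reads, it updates all of them by*
$$y_{k,A}\leftarrow\max\Big\{0,\ \sum_{j\notin B}W^B_{kj}\,y_{j,B}-(M_{BB}^{-1}q_B)_k\Big\},\qquad B=A\cup\{k\}.\tag{8}$$
*The output is $z_k=y_{k,\emptyset}$.*

The set $A$ records the constraints already examined, so that the walk pays only for new indices. Releasing one constraint at a time is the recursion behind principal pivoting methods such as Murty's [11].

**Theorem 3.** *Let $M$ be a nonsingular M-matrix. For every $q$, initial vector and schedule, Method 5.1 gives $z^p=z^*(q)$ for $p\ge m_n$. The method is 1-local, and for each $v>0$ with $Mv\ge0$ it has the error bound*
$$\Gamma_t=4\Big(1-\frac1{4R_v}\Big)^t$$
*in $\|\cdot\|_v$. If $M$ is irreducible, $v$ can be chosen so that $R_v=\mathcal R$.*

*Proof.* Let $z^A=z^A(q)$ solve the mixed problem with $(Mz+q)_k=0$ for $k\in A$ and the complementarity conditions for $k\notin A$. It exists and is unique, because Schur complements of $M$ are nonsingular M-matrices.

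Let $k\notin A$ and $B=A\cup\{k\}$. If $z^B_k\ge0$, then $z^B$ solves the problem for $A$. If $z^A_k>0$, then $z^A$ solves the problem for $B$. By uniqueness, $z^A_k=\max\{0,z^B_k\}$. When $y_{j,B}=z^B_j$ for all $j\notin B$, the second entry of the maximum in (8) equals $z^B_k$. Hence $y_{k,A}=z^A_k$ is a fixed point.

The update of $y_{k,A}$ uses only larger sets. So the variables with $|A|\ge n-t$ are exact for $p\ge m_t$, which proves the first assertion. The same recursion shows that $z^A(q)$ is continuous in $q$.

*Locality.* Let $z_S$ be the indicator vector of $S^c$, let $w$ be $\varepsilon$ times the indicator vector of $S$, and put $q_S=w-Mz_S$. For $\varepsilon=0$, every $z^B$ equals $z_S$. So for a small $\varepsilon>0$ we have $z^B_k>0$ whenever $k\in B\setminus S$. Moreover,
$$(z^B-z_S)_B=W^B(z^B-z_S)_{B^c}-M_{BB}^{-1}w_B .$$
Together with $z^B_j=\max\{0,z^{B\cup\{j\}}_j\}$ for $j\notin B$, this gives $z^B\le z_S$ by downward induction on $|B|$. For $k\in B\cap S$ it then gives $z^B_k\le-\varepsilon(M_{BB}^{-1})_{kk}<0$.

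Let $y_S$ be the fixed point for $q_S$. Near $(y_S,q_S)$, all maxima of processor $k$ select their first entry if $k\in S$, and their second entry if $k\notin S$. Thus (H1)–(H3) hold with $J_k=\{k\}$.

*Error bound.* Let $q$ be near $q_S$, and put $x=M^{-1}(q-q_S)$. The signs just found persist. So $z^A(q)$ vanishes outside $F=A\cup S^c$ and equals $-M_{FF}^{-1}q_F$ on $F$. Hence
$$(z^A(q)-z^A(q_S))_F=-x_F+W^Fx_{F^c},$$
and the initial error of $y_{k,A}$ is at most $2\|x\|_vv_k$.

Let $\pi_t(k,A)$ be the probability that the $v$-walk from $k$ visits more than $t$ indices outside $A$. Then
$$\pi_0(k,A)=1,\qquad v_k\,\pi_{t+1}(k,A)=\sum_{j\notin B}W^B_{kj}v_j\,\pi_t(j,B).$$
The function $\max\{0,\cdot\}$ is 1-Lipschitz. Induction on $p$ for $t=0$, followed by induction on $t$, therefore gives
$$|y^p_{k,A}-z^A_k(q)|\le2\|x\|_v\,v_k\,\pi_t(k,A)\qquad(p\ge m_t).$$
Take $A=\emptyset$ and apply Lemma 1(c), noting that $2^{-1/(2R)}\le1-1/(4R)$ for $R\ge1$. The last assertion is Lemma 1(b). ∎

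Thus, for every irreducible M-matrix, the best value of $1-\lambda$ among 1-local methods with $\alpha K$ polynomial in $n$ lies between $1/(4\mathcal R)$ and $O(\ln n)/\mathcal R$.

The number $\mathcal R$ cannot be replaced by $\kappa$. For $M=\operatorname{tridiag}(-1,2,-1)$ we have $\mathcal R\le n$, while $\kappa$ is of order $n^2$. So asynchronous acceleration is possible in one dimension.

## 6. The Model Problem

Let $M$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,L\}^d$ with diagonal $2d$, where $d\ge2$. The case $d=2$ is the test matrix of [2]. Write $L=b\nu$, and take as cells the $\nu^d$ cubes of side $b$. Put
$$\Lambda=\ln(2\nu)\quad(d=2),\qquad\Lambda=\nu^{d-2}\quad(d\ge3).$$
Errors are measured in the ordinary maximum norm. The positive constants $c,C$ depend only on $d$.

**Theorem 4.** *(a) If a method with $\alpha$ processors is $r$-local with respect to the cubes and has the error bound $K\lambda^t$, then*
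$$1-\lambda\le C\,r\,\frac{\Lambda+\ln(\alpha K)}{\nu^d}.$$

*(b) Method 2.1 of [2] with suitable overlapping blocks is $3^d$-local and has the error bound $K\lambda^t$, with $\alpha=\nu^d$, $K=5/4$ and $1-\lambda=1/(5d\nu^2)$.*

*Proof.* (a) The case $\nu=1$ is trivial, so let $\nu\ge2$. Put $h=1/(L+1)$. The orthonormal eigenvectors and the eigenvalues of $P$ are
$$\varphi_j(x)=(2h)^{d/2}\prod_{l=1}^d\sin(\pi hj_lx_l),\qquad\rho_j=\frac1d\sum_{l=1}^d\cos(\pi hj_l),\qquad j\in\{1,\dots,L\}^d .$$
Write $\varphi$ and $\rho$ for those with $j=\mathbf 1=(1,\dots,1)$. The product formula for a difference of cosines gives
$$\rho-\rho_j\ge\frac{2h^2}d\sum_l(j_l^2-1)\ge\frac{c|j|^2}{L^2}\qquad(j\ne\mathbf 1).$$

The vectors $u=(2h)^{-d/2}\varphi$ and $\psi=2^{-d}(2h)^{d/2}\varphi$ satisfy (2) with $v=(1,\dots,1)^T$. Start the $u$-walk from the distribution $\pi(x)=\varphi(x)^2$, and put $\delta=1-\lambda$. Then (7) reads
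$$\mathbb E_\pi\exp\Big(\frac{\delta V}{6r}\Big)\le\frac{14\cdot2^d\alpha K}\delta .\tag{9}$$
This walk survives each step with probability $\rho$, wherever it is. Conditioned on surviving $\tau$ steps, it moves as a stationary reversible chain with eigenvalues $\rho_j/\rho\in[-1,1]$ and orthonormal eigenfunctions $\varphi_j/\varphi$.

Fix a cube $Q$. Let $Y$ be the number of times $0\le s<\tau$ at which this chain is in $Q$, and put $c_j=\sum_{x\in Q}\varphi(x)\varphi_j(x)$. For $-1\le\mu<1$ we have $\sum_{s,s'<\tau}\mu^{|s-s'|}\le4\tau/(1-\mu)$. Therefore
$$\mathbb EY=\tau\pi(Q),\qquad\mathbb EY^2\le\tau^2\pi(Q)^2+4\tau\sum_{j\ne\mathbf 1}\frac{c_j^2}{\rho-\rho_j}.$$
Here $|c_j|\le2^d\nu^{-d}$ and $\sum_jc_j^2=\pi(Q)\le2^d\nu^{-d}$. Using the first bound for $|j|\le\nu$ and the second for $|j|>\nu$, we get
$$\sum_{j\ne\mathbf 1}\frac{c_j^2}{\rho-\rho_j}\le CL^2\Big(\nu^{-2d}\sum_{|j|\le\nu}|j|^{-2}+\nu^{-d-2}\Big)\le CL^2\Lambda\,\nu^{-2d}.$$
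Choose $\tau=\lceil L^2\Lambda\rceil$. Then $\mathbb EY^2\le C\tau^2\nu^{-2d}$.

Since $\pi$ has total mass one and no cube has mass above $2^d\nu^{-d}$, at least $2^{-d-1}\nu^d$ cubes have $\pi(Q)\ge\nu^{-d}/2$. Each of them is visited with probability at least $(\mathbb EY)^2/\mathbb EY^2\ge c$. So the conditioned chain visits at least $c\nu^d$ cubes on average.

The probability of surviving $\tau$ steps is $\rho^\tau\ge e^{-C\Lambda}$. Restricting (9) to this event and applying Jensen's inequality gives
$$c\,\delta\nu^d/r\le C\Lambda+\ln(\alpha K/\delta).$$
If $\delta\ge\nu^{-d}$, then $\ln(1/\delta)\le C\Lambda$ and (a) follows. Otherwise (a) is trivial.

(b) Assign one processor to each cube $Q_i$, and let $E_i$ be the indicator matrix of $Q_i$. Let $J_i$ be the union of $Q_i$ and its neighbouring cubes, including diagonal neighbours. Processor $i$ solves the complementarity problem on $J_i$, with the other unknowns fixed at the values $z$ that it reads. By inequality (3) of [2], the result $\hat z$ satisfies
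$$|\hat z-z^*|_{J_i}\le W^{J_i}|z-z^*|_{J_i^c}.$$

Let $w(y)=(L+1)^2+y_1(L+1-y_1)$. On $\{0,\dots,L+1\}^d$ it lies between $(L+1)^2$ and $\frac54(L+1)^2$. For $x\in Q_i$, the function
$$y\mapsto w(y)+(|y-x|^2-b^2)/d$$
is discrete harmonic. It is at least $w$ at grid points outside $J_i$, and nonnegative on the Dirichlet boundary. The maximum principle gives
$$(W^{J_i}w_{J_i^c})_x\le w(x)-\frac{b^2}d\le\Big(1-\frac1{5d\nu^2}\Big)w(x).$$
Induction on the epochs gives the bound $\lambda^t$ in $\|\cdot\|_w$, and hence $\frac54\lambda^t$ in the maximum norm. ∎

**Remark 2.** The obstruction comes from the delays and not from locality alone. Take $b=1$. The projected gradient method with constant Nesterov momentum is 1-local with $\alpha=n$. Run synchronously, it reduces the error in the objective $\frac12z^TMz+q^Tz$ at the linear rate $1-\operatorname{cond}_2(M)^{-1/2}$ [3, Theorem 10.42]. On that schedule it satisfies (1) with $K$ polynomial in $n$ and $1-\lambda\ge c/L$. Over all schedules, Theorem 4(a) limits every 1-local method with polynomial $\alpha K$ to $1-\lambda=O(L^{-2}\ln L)$ for $d=2$, and to $O(L^{-2})$ for $d\ge3$.

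**Remark 3.** The dependence on $K$ in Theorem 2 is nearly sharp. Let $d\ge3$, $b=1$ and $L\ge2$. The simple random walk on $\mathbb Z^d$ is transient, so $m_{kk}(M^{-1})_{kk}\le C$, and $\mathcal R\ge c\kappa$ by Lemma 1(d).

Let $\Phi(z)=\max\{0,Pz-D^{-1}q\}$. Keep the initial vector $x_0$ fixed, and form
$$x_i=\omega_i\Phi^l(x_{i-1})+(1-\omega_i)x_{i-2},\qquad i=1,\dots,j,$$
with output $x_j$. Here $\omega_1=1$ and $\omega_i\in[1,2]$ are the Chebyshev weights for $[-\rho^l,\rho^l]$ (see [16]). Store the result of each application of $\Phi$ separately, and let processor $k$ own all $k$-th entries. This is a 1-local method.

Since $\Phi$ is nonexpansive in the maximum norm, errors are amplified by at most $K=3^j$. For $q$ near $q_S$, all stored vectors thus stay in the region where $\Phi$ is affine, and there it acts on the errors by a principal submatrix of $P$. After $T=jl$ epochs the output has its synchronous value. The Chebyshev estimate then gives
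$$\Gamma_T\le2\sqrt n\,\exp\big(-j\sqrt{2l/\kappa}\big).$$
The choice $l=\lceil\kappa\ln^2(20\sqrt n)/(2j^2)\rceil$ makes $\Gamma_T\le1/10$. For $\ln n\le j\le\sqrt\kappa$ it yields $T\ln(2\alpha KT)\le C\mathcal R\ln^2n$. So a 1-local asynchronous method can gain one digit in about $\sqrt\kappa$ epochs, but by Theorem 2 only if $\ln(\alpha K)$ is also about $\sqrt\kappa$, up to logarithmic factors.
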